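# Learnability of Pregroup Grammars of Unbounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Béchet, Foret and Tellier proved that $k$-valued Pregroup Grammars are learnable from strings in Gold's model when the width of their categories is bounded. This paper removes the bound on the width. Two finer parameters are first introduced: the number of rising turns in a category, and the amount of repetition in factors that can cancel one another. Bounding them is then shown to give finite elasticity, whatever the width, the order and the number of primitive categories. The last two parts apply this result to tagged examples and show that it is sharp. In particular, when rising turns are bounded, we determine exactly which factor-closed restrictions on strings of signed primitive categories ensure learnability.

*Keywords:* Pregroup grammars, Identification in the limit, Finite elasticity, Foldings, Well-quasi-orders.

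## 1. Introduction

A Pregroup Grammar [11] (PG) gives each word some categories, which are strings of atoms. It accepts a sentence when some choice of categories cancels down to a distinguished atom. Since the lexicon holds all the information, it is natural to ask which lexicons can be identified from positive examples in Gold's model [8].

For classical categorial grammars, Kanazawa [10] showed that a bound $k$ on the number of categories per word is enough. For PGs it is not, even when $k=1$ [4, 5]. Béchet, Foret and Tellier [5] recovered learnability by also bounding the width, that is, the number of atoms in a category. Their theorem on feature-tagged examples follows from this result, because the tags reveal the width. A bound on the width leaves only finitely many languages. Apart from classes translated from other formalisms, we know of no later improvement for PGs.

Section 2 refines the notion of width. Section 3 proves the main result, Theorem 3.2, which gives learnability from strings under much weaker hypotheses and contains both positive results of [5] on strings. Section 4 deduces that a tag need not bound the width. Section 5 gives a converse for restrictions stated on signed primitive categories, and shows that neither hypothesis of the main theorem can be dropped.

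## 2. Pregroup grammars

### 2.1. Background

DEFINITION 2.1 (Free pregroup). Let $(P,\le)$ be a finite partially ordered set of *primitive categories*. An *atom* is a symbol $p^{(i)}$ with $p\in P$ and *exponent* $i\in\mathbb Z$. It is *even* or *odd* according to $i$. A *category* is a string of atoms, and $1$ is the empty category. We write
$$p^{(i)}\frown q^{(i+1)}\quad\text{when $i$ is even and $p\le q$, or $i$ is odd and $q\le p$.}$$
On categories, $\le$ is the least preorder compatible with concatenation such that $1\le p^{(i+1)}p^{(i)}$, and $xy\le 1$ whenever $x\frown y$.

We identify $p$ with $p^{(0)}$. The adjoints $X^r$ and $X^l$ are obtained by reversing $X$ and adding $1$ or $-1$ respectively to every exponent. We have $X^lX\le1$ and $XX^r\le 1$. Moreover, $X\le s$ iff $Xs^r\le1$.

DEFINITION 2.2 (Pregroup Grammars). A PG $G=(\Sigma,I,s)$ over $(P,\le)$ has a finite alphabet $\Sigma$, a finite set $I(a)$ of *lexical categories* for each $a\in\Sigma$, and an element $s\in P$. A string $a_1\cdots a_m$ belongs to $\mathcal L(G)$ when $X_1\cdots X_m\le s$ for some $X_i\in I(a_i)$.

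The grammar is *$k$-valued* if each $I(a)$ has at most $k$ elements, *rigid* if it is 1-valued, and *simple* if $P$ is ordered by equality. Its *order* is the largest absolute value of an exponent in its lexicon. The *width* $wd(X)$ is the length of $X$.

Primitive categories are drawn from a fixed countably infinite set $\mathbb P$. Within a class of grammars $\Sigma$ is fixed, but $(P,\le)$ may vary.

### 2.2. Parsing

DEFINITION 2.3 (Linking). A *linking* of $x_1\cdots x_n$ is a partition of its positions into non-crossing pairs $\alpha<\beta$, called *links*, such that $x_\alpha\frown x_\beta$. A *parse* of $a_1\cdots a_m$ is a choice of $X_i\in I(a_i)$ together with a linking of $X_1\cdots X_ms^r$.

LEMMA 2.4 (Lambek [11]). *A category $W$ satisfies $W\le1$ iff it has a linking.*

Thus $\mathcal L(G)$ is the set of strings that have a parse, and membership is decidable uniformly in $G$. Our examples all rely on the next observation, which follows the method of [5, Section 3.2].

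LEMMA 2.5. *Let $G$ be simple and let $Q\subseteq P\setminus\{s\}$. Suppose that each lexical category has the form $sZq^l$, $qZq'^l$ or $qZ$, where $q,q'\in Q$ and $Z$ has no atom on $Q\cup\{s\}$. A sequence of lexical categories has a product $\le s$ iff it has the form*
$$(sZ_1q_1^l)(q_1Z_2q_2^l)\cdots(q_{m-1}Z_m)\qquad\text{with } Z_1\cdots Z_m\le1 .$$

PROOF. In a parse, the atoms $s$ and $q^l$ can only be left ends of links, and the atoms $q$ can only be right ends. Hence the first atom is $s$. There is no other $s$, since there is only one $s^r$.

Each $q^l$ is then followed by a right end, and must be linked to it. So each $q$ is linked to the atom just before it, which gives the stated form. Removing these links and the link of $s$ leaves a linking of $Z_1\cdots Z_m$. Conversely, they can be added to any such linking. ∎

### 2.3. Turns and overlaps

DEFINITION 2.6 (Traces and turns). A *family* is a connected component of the comparability graph of $(P,\le)$. In a simple PG we identify families with primitive categories.

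If $p$ belongs to the family $K$, the *trace* of $p^{(i)}$ is the signed letter $K^+$ for even $i$, and $K^-$ for odd $i$. The trace $\overline X$ of a category is taken atom by atom. The inverse $v^{-1}$ of a signed string is obtained by reversing it and changing every sign. A signed string is *reduced* if no two adjacent letters are inverse.

A *turn* of $X$ is an occurrence of two adjacent atoms with inverse traces. It is *rising* if the second exponent is the larger, and *falling* otherwise.

DEFINITION 2.7 ($h$-width). Let $h\ge1$. The *$h$-width* $wd_h(v)$ of a signed string is the largest $n$ such that some factor of $v$ is a product $u_1\cdots u_n$ of non-empty *blocks* taking at most $h$ distinct values. We put $wd_h(X)=wd_h(\overline X)$.

DEFINITION 2.8 (Overlaps). An *overlap* of $G$ is a factor $V=x_1\cdots x_n$ of a lexical category, without turns, that has a *partner*. A partner is a factor $y_n\cdots y_1$ of a lexical category such that $x_i\frown y_i$ for all $i$, or $y_i\frown x_i$ for all $i$. Its trace is $\overline V^{-1}$.

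We write $ov_h(G)$ for the largest $h$-width of an overlap of $G$, or $0$ if there is none.

EXAMPLE 2.9. *The modifier categories $nn^l$ and $s^rs$ have one falling turn and no rising turn. A pair $xy$ with $x\frown y$ is a rising turn. Over a simple pregroup with distinct $p,q,p_1,\dots,p_n$, we have $wd_1((pq)^n)=n$, whereas $wd_h(p_1\cdots p_n)=\min(h,n)$. In general $wd_h(X)\le wd(X)$, with equality for large $h$.*

LEMMA 2.10.

1. *If no signed letter occurs more than $d$ times in $v$, then $wd_h(v)\le hd$.*
2. *$wd_h(v_1\cdots v_m)\le\sum_i (wd_h(v_i)+1)$.*

PROOF. In (1), each block value is used at most $d$ times, as its first letter shows. In (2), at most $m-1$ blocks fail to lie inside a single $v_i$, and those inside a given $v_i$ are consecutive. ∎

## 3. Learning

### 3.1. Background

A learner for a class $\mathcal G$ is a computable map from finite sequences of strings to $\mathcal G$. The class is *learnable* if some learner, on every enumeration of $\mathcal L(G)$ with $G\in\mathcal G$, eventually keeps returning one grammar whose language is $\mathcal L(G)$.

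**Limit points.** A language $L$ of a class is a *limit point* if it is the union of an infinite strictly increasing sequence of languages of the class. A class with a limit point is not learnable (see [10]). An infinite $L$ is a limit point whenever each finite subset of $L$ lies in a finite language $L'\subseteq L$ of the class.

**Elasticity.** An *elastic sequence* consists of strings $w_0,w_1,\dots$ and languages $L_0,L_1,\dots$ of the class, with $w_i\notin L_i$ for all $i$ and $w_i\in L_j$ for all $i<j$. A class without such a sequence has *finite elasticity* [20, 14].

The next criterion is the known argument by characteristic samples [2, 12]. We include its proof because Section 4 uses infinite alphabets.

LEMMA 3.1. *Let $(L_j)_{j\in\mathbb N}$ be a uniformly decidable family of languages over an effectively countable alphabet. Suppose that no elastic sequence has all its strings in one language of the family. Then the family is learnable.*

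PROOF. Each $L$ of the family has a finite subset $D$ such that $D\subseteq L_j$ implies $L\subseteq L_j$. Otherwise, given $w_0,\dots,w_{i-1}\in L$, we could always find a language containing them and missing some $w_i\in L$.

Fix an effective list of all strings. After $n$ examples, let $J$ be the set of $j\le n$ such that $L_j$ contains them. Return the least $i\in J$ such that, for all $j\in J$, none of the first $n$ strings of the list is in $L_i\setminus L_j$. Return $0$ if there is no such $i$.

Let $i_0$ be the least index of the target $L$. It passes the test once $n\ge i_0$ and $D$ has appeared. Let $i<i_0$. If $L\not\subseteq L_i$, then $i$ eventually leaves $J$. Otherwise $L\subsetneq L_i$, and from some point on $i$ fails the test against $j=i_0$. ∎

### 3.2. Learning from strings – a review

Rigid simple PGs have a limit point [4, 5]. Two classes of $k$-valued PGs are shown learnable in [5]:

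- those of width at most $N$, which generate finitely many languages [5, Theorem 3.7];
- the simple ones whose categories follow the pattern $g_n^r\cdots g_1^r\,p\,d_1^l\cdots d_m^l$, which correspond to first-order classical categorial grammars by a lemma of Buszkowski [6] (see [5, Corollary 3.6]).

Positive results are also known for link grammars [3] and for some general combinatory grammars [13]. A standard route to finite elasticity, due to Shinohara [16], is to show that a finite sample leaves only finitely many possibilities for the part of the grammar that it uses. For PGs, even a two-word sentence can use categories of any width, such as $sp_1\cdots p_n$ and $p_n^r\cdots p_1^r$. We shall replace finiteness by a well-quasi-order. Such orders have been used in learning theory in [17, 1].

### 3.3. Learnability without a bound on the width

THEOREM 3.2. *Let $\mathcal G$ be a class of $k$-valued PGs on $\Sigma$ such that:*

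- *(i) for some $N$, every lexical category has at most $N$ rising turns;*
- *(ii) for every $h$, the number $g(h)=\sup_{G\in\mathcal G}ov_h(G)$ is finite.*

*Then the languages of $\mathcal G$ have finite elasticity. If $\mathcal G$ is recursively enumerable, it is learnable from strings.*

No assumption is made on the growth or computability of $g$. The proof first describes the categories used by a short sentence. It then lays the lexicon on a graph with few branch points, and finally compares grammars through these graphs.

#### 3.3.1. Categories used by a short sentence

LEMMA 3.3. *Suppose that each lexical category of $G$ has at most $N$ rising turns. A category used in a parse of a string of length $m$ is a product of at most $6m(N+1)$ pieces, each of which is an atom or an overlap of $G$.*

PROOF. Read the linking of $W=X_1\cdots X_ms^r$ as a string of brackets. A *gap* is a pair of adjacent positions. It is *marked* if its atoms come from different factors among $X_1,\dots,X_m,s^r$, or form a rising turn. There are at most $M=m(N+1)$ marked gaps.

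When $(\alpha,\beta)$ and $(\alpha+1,\beta-1)$ are two links, call the gaps $(\alpha,\alpha+1)$ and $(\beta-1,\beta)$ *twins*. A gap has at most one twin. We count the gaps that have none.

- A gap of shape "( )" is a link, hence a rising turn. The number $\lambda$ of these gaps is at most $M$.
- There are $\lambda-1$ gaps of shape ") (", since these two shapes alternate.
- Let $(\alpha,\alpha+1)$ have shape "( (" and no twin, and let $\alpha+1$ be linked to $\beta$. If $\beta+1$ were a closing bracket, it would close $\alpha$ and provide a twin. So $(\beta,\beta+1)$ has shape ") (". It determines $\alpha$, so there are at most $\lambda-1$ such gaps.
- Symmetrically, at most $\lambda-1$ gaps of shape ") )" have no twin.

Cut $W$ at the gaps without twins, at the marked gaps, and at the twins of marked gaps. This makes at most $6M-3$ cuts, and each piece lies within one factor of $W$. Every uncut gap has an uncut twin.

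If the exponents at a gap are $(i,j)$, those at its twin are $(j+1,i+1)$ or $(j-1,i-1)$, with the two families exchanged. The twin of a falling turn is therefore a rising turn. It follows that no piece contains a turn.

In a piece of width at least two, all brackets face the same way. The atoms linked to it occupy consecutive positions in reverse order, with uncut gaps between them. They lie within one factor of $W$, which cannot be $s^r$ since it has width at least two. So they form a partner, and the piece is an overlap. ∎

#### 3.3.2. Folding the lexicon

The *entries* of a $k$-valued grammar $G$ are its assignments $a\mapsto X$, together with a final entry whose category is $s^r$. There are at most $\rho=k|\Sigma|+1$ of them. We apply the folding construction of Stallings [18] to their traces.

Start from a vertex $z_0$. For each entry $x_1\cdots x_n$ with $n\ge1$, attach at $z_0$ a closed path of $n$ new edges. Its $i$th edge is labelled by the family of $x_i$. It is directed along the path if $x_i$ is even, and against it otherwise.

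As long as two distinct edges have the same label and the same source, or the same label and the same target, identify them, source with source and target with target. Call the resulting connected graph $\Gamma$.

Each entry describes a closed walk at $z_0$ in $\Gamma$, and so does each product of entries. An occurrence of an atom *lies on* the edge that it traverses.

LEMMA 3.4. *In any parse, two linked atoms lie on the same edge of $\Gamma$.*

PROOF. Consider a factor of $X_1\cdots X_ms^r$ that is a union of links. We show by induction on its length that its walk is closed and that its links have the stated property.

If it is not empty, write it as $xW_1yW_2$, where $x$ is linked to $y$ and $W_1,W_2$ are unions of links. The walk of $W_1$ is closed, so $x$ arrives at the vertex from which $y$ leaves. The two atoms have the same family and opposite parities. Their edges thus have the same label, and the same target if $x$ is even, or the same source if $x$ is odd.

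No further identification is possible in $\Gamma$, so these edges coincide. Then $y$ retraces $x$, and the whole walk is closed. ∎

LEMMA 3.5. *Suppose that each lexical category has at most $B$ turns. The edges of $\Gamma$ can be partitioned into at most $\rho(2B+3)$ paths, possibly closed, such that the walk of each entry is a succession of complete traversals of these paths.*

We call these paths *segments*, and these traversals *passages*.

PROOF. Let $\delta$ be the number of edges minus the number of vertices. Initially $\delta\le\rho-1$. An identification removes one edge and at most one vertex, so this inequality holds in $\Gamma$.

Let $T$ consist of $z_0$ and the vertices visited between the two atoms of a turn in an entry. Then $|T|\le1+\rho B$. An entry that immediately retraces an edge makes a turn. Since every vertex is visited by some entry, every vertex of degree one belongs to $T$. Here a loop counts twice in the degree.

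We have $\sum_z(\deg z-2)=2\delta\le2\rho-2$, and no vertex is isolated. Hence at most $2\rho-2+|T|$ vertices have degree three or more. Adding them to $T$ gives a set $S$ with $|S|\le2\rho+2\rho B$.

All vertices outside $S$ have degree two. As $\Gamma$ is connected, cutting it at $S$ partitions its edges into paths with ends in $S$. Each path has one more edge than it has inner vertices, so there are $\delta+|S|\le\rho(2B+3)$ paths. An entry begins and ends in $S$, and cannot reverse its direction outside $S$. It therefore traverses completely each path that it enters. ∎

#### 3.3.3. Comparing grammars

The graph $\Gamma$ retains only families and parities, so two atoms on the same edge need not be linkable. We record this missing information by colours. We then use Higman's lemma [9]: in an infinite sequence of strings over a finite alphabet, some string is a subsequence of a later one.

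LEMMA 3.6 (Comparison). *Fix $\Sigma,k,B,n$, and let $h=2\rho(2B+3)$. Let $G_0,G_1,\dots$ be $k$-valued PGs on $\Sigma$ whose lexical categories have at most $B$ turns and $h$-width at most $n$. Then $\mathcal L(G_j)\subseteq\mathcal L(G_i)$ for some $i<j$.*

PROOF. In each grammar, number the categories of each symbol, number the segments, and give each segment a direction. The trace of a passage depends only on its segment and direction, so it takes at most $h$ values. Each lexical category therefore consists of at most $n$ passages. The final entry consists of one.

The *skeleton* of the grammar records the names of its entries and, for each entry, the segment numbers and directions of its successive passages. There are finitely many possible skeletons. Passing to a subsequence, we assume that all the grammars have the same one. A passage can then be named in all of them by its entry and its rank in that entry.

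For an edge $\varepsilon$ and a passage $\pi$ through its segment, let $\pi[\varepsilon]$ be the atom of $\pi$ lying on $\varepsilon$. The *colour* of $\varepsilon$ consists of its segment number and the relation
$$\{(\pi,\pi')\mid \pi[\varepsilon]\frown\pi'[\varepsilon]\}$$
on the passages through this segment. The possible colours form a finite set that depends only on the skeleton.

List the edges segment by segment, following the chosen directions. Higman's lemma gives $i<j$ and an injection $\eta$ from the edges for $G_i$ to the edges for $G_j$ that preserves their order and their colours.

Take a parse of $w$ in $G_j$, with product $W_j$, including the final entry. Let $W_i$ be the product of the entries with the same names in $G_i$. Both products consist of the same sequence of passages $\pi_1,\dots,\pi_\ell$. A position in either product is a pair $(\alpha,\varepsilon)$, where $\varepsilon$ is an edge of the segment of $\pi_\alpha$. The map
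$$(\alpha,\varepsilon)\longmapsto(\alpha,\eta(\varepsilon))$$
is an increasing bijection from the positions of $W_i$ onto those positions of $W_j$ that lie on edges in the image of $\eta$.

By Lemma 3.4, the latter positions form a union of links. Pulling these links back gives a non-crossing partition of $W_i$ into pairs. Each pair has the form $(\alpha,\varepsilon),(\beta,\varepsilon)$, from left to right, with $\pi_\alpha[\eta(\varepsilon)]\frown\pi_\beta[\eta(\varepsilon)]$ in $G_j$. Since colours are preserved, $\pi_\alpha[\varepsilon]\frown\pi_\beta[\varepsilon]$ in $G_i$. We have obtained a linking of $W_i$, so $w\in\mathcal L(G_i)$. ∎

The main theorem can now be proved. Ramsey's theorem is used as in Wright's argument for unions [20].

PROOF OF THEOREM 3.2. Suppose that strings $w_i$ and grammars $G_i\in\mathcal G$ give an elastic sequence. Name the assignments of each grammar by elements of $\Sigma\times\{1,\dots,k\}$. For $i<j$, choose a parse of $w_i$ in $G_j$, and let $R_{ij}$ be the set of names that it uses. By Ramsey's theorem, there is an infinite set $J$ on whose pairs $R_{ij}$ has a constant value $R$.

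Let $i_0=\min J$ and $B=6|w_{i_0}|(N+1)$. For $j\in J\setminus\{i_0\}$, let $G'_j$ be the restriction of $G_j$ to the assignments named in $R$.

Every lexical category of $G'_j$ is used in a parse of $w_{i_0}$. By Lemma 3.3, it is a product of at most $B$ atoms and overlaps of $G_j$. It thus has at most $B$ turns. By Lemma 2.10, its $h$-width is at most $B(g(h)+2)$ for every $h$.

Lemma 3.6 now gives $i<j$ in $J\setminus\{i_0\}$ with $\mathcal L(G'_j)\subseteq\mathcal L(G'_i)$. As $R_{ij}=R$, we get
$$w_i\in\mathcal L(G'_j)\subseteq\mathcal L(G'_i)\subseteq\mathcal L(G_i),$$
a contradiction. Learnability follows from Lemma 3.1. ∎

### 3.4. Some learnable classes

Let $\mu(X)$ be the least $N$ such that $X$ has at most $N$ rising turns and, in each family, at most $N$ even atoms.

COROLLARY 3.7. *Fix $k,N\ge1$ and one of the following conditions. The class of all $k$-valued PGs whose lexical categories $X$ satisfy it has finite elasticity and is learnable from strings.*

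- *(a) $X$ has at most $N$ even atoms.*
- *(b) $\mu(X)\le N$.*
- *(c) $X$ has at most $N$ rising turns, and no string of length $N$ occurs more than $N$ times as a factor of $\overline X$.*

PROOF. The three classes are decidable, so it remains to check (i) and (ii).

Under (b), a letter $K^+$ occurs at most $N$ times in the trace of an overlap. So does $K^-$, since it occurs as often as $K^+$ does in the trace of a partner. Lemma 2.10 gives $ov_h\le hN$.

Every turn contains an even atom, so (a) implies $\mu(X)\le2N$.

Under (c), take $n$ consecutive blocks with at most $h$ values, and group them $N$ at a time. The groups have length at least $N$ and take at most $h^N$ values, each at most $N$ times. Hence $\lfloor n/N\rfloor\le Nh^N$. ∎

Case (a) already contains both classes of Section 3.2, the second with $N=1$. Case (b) leaves the numbers of even and odd atoms both unbounded. Case (c) even allows a single primitive category to occur unboundedly often with both parities. The gain also holds at the level of languages.

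EXAMPLE 3.8. *By Lemma 2.5, the rigid grammar*
$$a\mapsto s(p^l)^nq^l,\quad b\mapsto qpq^l,\quad c\mapsto qt^l,\quad d\mapsto tpt^l,\quad e\mapsto t$$
*generates $M_n=\{ab^icd^{n-i}e\mid0\le i\le n\}$. It satisfies (a) with $N=2$. For any values of their parameters, the classes of Section 3.2 contain only finitely many $M_n$.*

This is immediate for bounded width. A $k$-valued grammar of the second class amounts to a context-free grammar with at most $5k$ rules, each containing a terminal. Suppose that it generates $M_n$.

A sentence of $M_n$ is determined by the distance from $c$ to either end. So a nonterminal that yields a factor without $c$ in some derivation can yield only that factor. A sentence is then determined by the sequence of rules on the branch leading to $c$. No rule is repeated on this branch, since $M_n$ is finite. Therefore $n+1\le(5k+1)^{5k}$.

## 4. Learning pregroup grammars from tagged examples

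In the feature-tagged examples of [5], each word carries the multiset of primitive categories occurring in its category. Corollary 3.7 shows that much less information is needed.

DEFINITION 4.1 (Tagged examples). A *tagging* $f$ computably associates a tag, from an effectively countable set, with each category given with its ordered set $P$. For a PG $G$, let $G^f$ assign $X$ to $\langle a,f(X)\rangle$ whenever $X\in I(a)$. Learning *from tagged examples* is defined with $\mathcal L(G^f)$ in place of $\mathcal L(G)$.

Erasing the tags maps $\mathcal L(G^f)$ onto $\mathcal L(G)$, so a successful learner also identifies the string language.

THEOREM 4.2. *Let $\mathcal G$ be a recursively enumerable class of PGs and $f$ a tagging. Suppose that for each tag $\tau$ there is an $N_\tau$ such that, in every grammar of $\mathcal G$, each symbol has at most $N_\tau$ categories with tag $\tau$, and each of them satisfies $\mu(X)\le N_\tau$. Then $\mathcal G$ is learnable from tagged examples.*

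PROOF. The tagged languages are uniformly decidable. Suppose that an elastic sequence has all its strings in one of them. These strings use a finite set $\Delta$ of tagged symbols. Let $N\ge1$ bound $N_\tau$ for the tags in $\Delta$.

Restrict each grammar $G^f$ of the sequence to $\Delta$. This does not affect membership of the strings. The restricted grammars are $N$-valued and satisfy $\mu\le N$, contrary to Corollary 3.7(b). So Lemma 3.1 applies. ∎

COROLLARY 4.3. *Let the tag of $X$ be $\mu(X)$, or the number of its even atoms, or the multiset of its primitive categories. For each $k$, the PGs in which every symbol has at most $k$ categories per tag are learnable from tagged examples.*

PROOF. The class is decidable, and each of these tags bounds $\mu(X)$. ∎

The third tagging with $k=1$ gives [5, Theorem 4.4]. The first two use a single integer, which names no primitive category and gives no bound on the width. On the other hand, the names without their multiplicities do not suffice, as a variant of the limit point of [4, 5] shows.

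EXAMPLE 4.4. *For $n\ge1$, let $G_n$ be the simple grammar*
$$a\mapsto s(p^l)^nq^l,\quad b\mapsto qpq^l,\quad c\mapsto qt^l,\quad d\mapsto tp^lt^l,\quad e\mapsto tp^n .$$
*Let $G_*$ be obtained from $G_1$ by exchanging $p$ and $p^l$ in the categories of $b$ and $d$. By Lemma 2.5,*
$$\mathcal L(G_n)=\{ab^icd^ie\mid 0\le i\le n\},\qquad \mathcal L(G_*)=\{ab^icd^ie\mid i\ge0\}.$$
*Each symbol has the same set of primitive categories in all these grammars. The limit point therefore remains when these sets are used as tags.*

## 5. Sharpness of the hypotheses

### 5.1. An exact condition on traces

We consider restrictions that specify which strings of signed primitive categories may be used to build a category.

DEFINITION 5.1 (Inventories). An *inventory* is a decidable set $\mathcal F$ of signed strings over $\mathbb P$ that is closed under factors and contains all strings of length one.

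The class $\mathcal G(\mathcal F,k,N)$ consists of the simple $k$-valued PGs in which each lexical category has at most $N$ rising turns, and has a trace that is a product of at most $N$ members of $\mathcal F$. We put
$$\mathcal F^\circ=\{v\mid v\text{ is reduced},\ v\in\mathcal F,\ v^{-1}\in\mathcal F\}.$$

The smallest inventory gives the simple grammars of bounded width.

THEOREM 5.2 (Dichotomy). *Let $\mathcal F$ be an inventory.*

1. *If $wd_h$ is bounded on $\mathcal F^\circ$ for every $h$, then $\mathcal G(\mathcal F,k,N)$ has finite elasticity and is learnable from strings for all $\Sigma,k,N$.*
2. *If $wd_h$ is unbounded on $\mathcal F^\circ$ for some $h$, then $\mathcal G(\mathcal F,3h+3,3)$ has a limit point, even on a one-letter alphabet.*

PROOF. (1) Let $V$ be an overlap. Since $\mathcal F$ is closed under factors, both $\overline V$ and $\overline V^{-1}$ are products of at most $N$ members of $\mathcal F$. The common refinement of these two factorizations cuts $\overline V$ into at most $2N$ members of $\mathcal F^\circ$. Lemma 2.10 gives hypothesis (ii) of Theorem 3.2. Hypothesis (i) holds by definition, and the class is decidable.

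(2) The set $\mathcal F^\circ$ is closed under factors. So for each $n\ge1$ it contains a product $u_1\cdots u_n$ of non-empty blocks with at most $h$ values. Turn $u_i$ into a category $U_i$ by replacing $p^+$ with $p^{(0)}$ and $p^-$ with $p^{(3)}$. Put $V=U_1\cdots U_n$.

Choose distinct primitive categories $s,q,t$ absent from $V$. Let $G_n$ assign to the only symbol $a$ the categories
$$sVq^l,\qquad qU_i^rq^l,\qquad qt^l,\qquad qU_it^l,\qquad tU_it^l,\qquad tV^r\qquad(1\le i\le n).$$
There are at most $3h+3$ of them. They have no turns, and their traces are products of at most three members of $\mathcal F$.

By Lemma 2.5, a parse uses, in this order:

- the category $sVq^l$;
- some number $\ell$ of categories $qU_i^rq^l$;
- one category $qt^l$ or $qU_it^l$;
- some number $\ell'$ of categories $tU_it^l$;
- the category $tV^r$.

Such a sequence is accepted iff $VYY'V^r\le1$, where $Y$ is the product of the chosen $U_i^r$ and $Y'$ is the product of the chosen $U_i$.

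The exponents in $V$ and $Y'$ are $0$ or $3$, and those in $Y$ and $V^r$ are $1$ or $4$. The former atoms must be left ends of links, and the latter right ends. Thus every atom of $Y$ is linked into $V$, and every atom of $Y'$ into $V^r$. It follows that $\ell,\ell'\le wd(V)$. Hence $\mathcal L(G_n)$ is a finite subset of $L_*=\{a^m\mid m\ge3\}$.

For $0\le j\le n$, take $Y'=U_{n-j+1}\cdots U_n$ and $Y=Y'^r$. Then
$$VYY'V^r\le U_1\cdots U_{n-j}\,Y'V^r=VV^r\le1 .$$
Using $qt^l$ gives the sentence $a^{2j+3}$. When $j\ge1$, using $qU_{n-j+1}t^l$ instead gives $a^{2j+2}$. So $\mathcal L(G_n)$ contains $a^m$ for $3\le m\le2n+3$.

Finally, the categories $sq^l,\ qt^l,\ tt^l,\ t$ define a grammar of the class that generates $L_*$. Thus $L_*$ is a limit point. ∎

### 5.2. Why rising turns must be bounded

Theorem 5.2 shows that hypothesis (ii) cannot be dropped. For hypothesis (i), we use a single category that can reduce to any one of many others. Simulating a choice in this way is known from work on unique category assignment [15, 19]. Here the simulation must also keep repetitions bounded.

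THEOREM 5.3. *On a three-letter alphabet, consider the rigid simple PGs of order at most two in which no primitive category occurs more than six times in a lexical category. This class satisfies (ii) and has a limit point.*

PROOF. Lemma 2.10 gives $ov_h\le6h$. Take distinct primitive categories $p_0,\dots,p_n$ and put
$$T_i=p_i^rp_i,\qquad C_i=T_i^l\,T_{i-1}^r\,T_i,\qquad A=T_0C_1\cdots C_n .$$
We have $T_i^l=p_i^lp_i\le1$ and $T_i^r=p_i^rp_i^{rr}\le1$. Hence $C_i\le1$ and $T_{i-1}C_i\le T_i$. It follows that $A\le T_i$ for $0\le i\le n$.

We claim that $A$ has no linking. Its atoms on $p_i$ are, in order, those of $T_i^l$ (if $i\ge1$), of $T_i$, and of $T_i^r$ (if $i<n$). Suppose that $i=0$, or that the two atoms of $T_i^l$ are linked together. Then the first atom of $T_i$ has no available $p_i$ on its left, so it must be linked to $p_i^{rr}$. This requires $i<n$, and the link spans $T_iT_{i+1}^lT_i^r$. The two atoms of $T_{i+1}^l$ are the only atoms on $p_{i+1}$ under this link, so they are linked together. By induction we reach $i=n$, a contradiction.

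Build $A'$ and $T'_i$ in the same way on new primitive categories. Put $E=(T_nT'_n\cdots T_1T'_1)^r$. With $s,q$ also new, let $G_n$ be
$$a\mapsto sq^l,\qquad b\mapsto qAA'q^l,\qquad e\mapsto qE .$$
This grammar belongs to the class. By Lemma 2.5, its language consists of the $ab^je$ such that $(AA')^jE\le1$.

For $j\le n$, let $Y=T_jT'_j\cdots T_1T'_1$. Then $(AA')^j\le Y$ and $E\le Y^r$, so $ab^je\in\mathcal L(G_n)$.

Now consider any linking of $(AA')^jE$. By the claim, a link leaves each of the $2j$ copies of $A$ or $A'$. Suppose that some link joins two distinct copies, and choose one whose copies are closest. They are of the same kind, so a copy of the other kind lies between them. A link leaving this copy stays under the chosen link and ends in a copy of its own kind. It joins two closer copies, which is impossible.

Every copy therefore has a link into $E$, and $2j\le wd(E)=4n$. Thus $\mathcal L(G_n)$ is finite. The grammar $a\mapsto sq^l$, $b\mapsto qq^l$, $e\mapsto q$ generates $ab^*e$, which is a limit point. ∎

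**Remark.** In Corollary 3.7(b), atoms must be counted by families rather than by primitive categories. In Example 4.4, replace $tp^n$ by $tp_1\cdots p_n$, where the $p_i$ are new and $p_i\le p$. The languages are unchanged and there are no turns. Yet each primitive category now has at most one even occurrence in each lexical category.

## 6. Conclusion

The learnability of $k$-valued Pregroup Grammars does not require a bound on the width. It is enough to bound the rising turns, together with the repetitions inside factors that can cancel one another. For factor-closed restrictions on traces, with rising turns bounded, the condition on repetitions is also necessary for learnability at all parameter values. The same theorem allows feature multisets to be replaced by a single integer.

Two questions remain. Theorem 5.3 does not say which classes with unboundedly many rising turns are learnable. Also, our learner works by enumeration, and the proof gives no bound on the number of examples it needs. Related induction problems are NP-complete [7], so practical algorithms will probably require further restrictions.
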